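# Separable Concave Programs in $n$ Nonlinear Variables Need Only $2^{O(n)}$ Linear Programs per Vertex

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rectangular branch-and-bound can be made finite for separable concave programs. This paper asks how large its tree has to be, compared with the number $V$ of vertices of the feasible polytope. For continuous concave costs in $n$ variables, together with any number of linear variables, we give an exact algorithm that uses $2^{O(n)}V$ nodes and linear programs, whatever the numerical data. Exact univariate calculations with the cost functions are assumed and are not counted. Fixed charges are handled by passing to faces of the polytope. By comparison, for fixed $n$, Soland's algorithm can need order $V^n$ nodes, and the algorithm of Shectman and Sahinidis, without domain reduction, admits no bound in terms of $n$ and $V$. Our bound is optimal up to the base of the exponential, both for rectangular trees with secant bounds and for deterministic algorithms that access the polytope only by linear optimization. In the latter model, a sum of $n/2$ bivariate concave functions can already require order $V^{n/2}$ calls.

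**Key words:** Global optimization, concave programming, branch-and-bound, finite termination, oracle complexity.

## 1. Introduction

We consider the separable concave program

$$
\text{(SCP):}\qquad \text{global min } f(x)+cy \quad\text{subject to } (x,y)\in P .
$$

Here $x\in R^n$ holds the nonlinear variables and $y$ holds any number of linear ones. The set $P$ is a nonempty polytope on which $x\in C=\prod_{j=1}^n C_j$, where $C_j=[l_j,u_j]$ and $l_j<u_j$. The cost is $f(x)=\sum_j f_j(x_j)$, with each $f_j:C_j\to R$ concave. The $f_j$ are continuous, except in Corollary 1.

To eliminate $y$, let $D$ be the projection of $P$ onto the $x$-space, and put

$$
h(x)=\min\{cy:(x,y)\in P\},\qquad F=h+f,\qquad F^\star=\min_D F .
$$

The function $h$ is convex and polyhedral. Let $X\subset D$ consist of the $x$-coordinates of the vertices of its epigraph. We call these points *vertices* and write $V=|X|$. The minimum of $F$ is attained in $X$. The number $V$ is at most the number of vertices of $P$, and it may be much smaller.

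Rectangular branch-and-bound for SCP goes back to Falk and Soland [5]. Shectman and Sahinidis [12] obtained finite termination by combining exhaustive partitioning with branching at the incumbent. They contrast their method with the finite algorithm of Soland [13], whose bounds are weaker because its linear programs omit the current box. Further finite schemes are given by Locatelli and Thoai [8].

These results leave a basic comparison open. Since some vertex is optimal, SCP is a choice among $V$ candidates. *Can branch-and-bound always make this choice with a number of subproblems proportional to $V$?* In 0–1 programming, each feasible point occupies one path of the tree. In SCP, one vertex can keep arbitrarily many boxes alive, because their secants underestimate its cost.

The best bounds that we know in terms of $n$ and $V$ alone are as follows. Soland's algorithm cuts only at coordinates of vertices, so it has at most $(V+1)^n$ leaves. Outside branch-and-bound, one can reconstruct the epigraph of $h$ with one linear program per vertex and per facet [4], in the tradition of geometric probing [3]. For fixed $n$ this takes $O(V^{\lceil n/2\rceil})$ linear programs, which is linear in $V$ for $n\le2$. Other guarantees depend on an accuracy parameter [9, 14], on total unimodularity and the size of the variable bounds [6], or on a given set of edge directions [10].

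We answer the question affirmatively for every fixed $n$, and determine the dependence on $n$ up to the base of an exponential.

- SCP can be solved exactly with $2^{O(n)}V$ nodes and linear programs, using only Soland's weaker bounds (Theorem 1). The implied constant is absolute.
- Soland's own rule can produce order $V^n$ nodes for fixed $n$. The rule of [12], without domain reduction, can produce arbitrarily many when $n=1$ and $V=4$ (Propositions 1 and 2).
- Some instances require $2^{n-1}(V-n-1)$ leaves in every rectangular tree, even with the stronger secant bounds of [12] (Theorem 2).
- Every deterministic algorithm that sees $P$ only through linear optimization needs $2^n\lfloor V/(2n+1)\rfloor$ calls in the worst case. For even $n$, if the variables are coupled in disjoint pairs, it needs order $V^{n/2}$ calls (Theorem 3).

We count nodes and linear programs only. Calculations with a single function $f_j$ are assumed to be exact, and their number is not bounded in terms of $V$. Moreover, $V$ can be exponential in the input size, so these are not polynomial-time results.

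Two ideas are borrowed from computational geometry. Skipping the scales at which a point set does not change is the principle of compressed quadtrees (Clarkson [2]). Our count of the remaining scales is modeled on the pair decomposition of Callahan and Kosaraju [1]. Two obstacles arise here that are absent there. Concave functions may have kinks, flat pieces and infinite slopes, so their secant errors do not define a metric. In addition, the points are not known in advance.

Section 2 states the algorithm and Section 3 bounds its work. Section 4 examines earlier finite algorithms, and Section 5 proves the lower bounds.

## 2. Algorithm

### 2.1. Background and Outline of Algorithm

The algorithm uses nested grids on $C$, indexed by levels $t=0,1,\dots$ and adapted to $f$. At each level, a vertex can keep only $2^{O(n)}$ grid cells alive. This alone is not enough, since the number of levels needed depends on the data. Branching therefore jumps directly to the next level at which nearby vertices move apart.

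Each jump is computed from the set $K$ of vertices found so far. It is tested by linear programming before it is accepted, and a failed test reveals a new vertex. The operations in italics are defined in the following subsections.

**ALGORITHM 1.**

**Initialization.** Set $K\leftarrow\emptyset$, $U\leftarrow+\infty$ and $\mathcal S\leftarrow\{(C,0)\}$. Each entry $(Q,t)$ of the list $\mathcal S$ is a cell $Q$ of the level-$t$ *grid*.

**Step 1.** If $\mathcal S$ is empty, terminate with the best vertex in $K$. Otherwise remove any entry $(Q,t)$ from $\mathcal S$.

**Step 2.** *Branch* on $(Q,t)$ using $K$. This gives a trial subdivision of $Q$ into *retired* boxes and *pending* cells, the latter of a common level $s>t$.

**Step 3.** *Bound* each retired box $B$, obtaining a vertex $\omega(B)$. If any of these vertices is outside $K$, add them to $K$, set $U\leftarrow\min_{v\in K}F(v)$, discard the trial subdivision, and return to Step 2.

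**Step 4.** Accept the subdivision. Fathom the retired boxes, add $(Q',s)$ to $\mathcal S$ for every pending cell $Q'$, and go to Step 1.

The accepted subdivisions form the branch-and-bound tree. Each is a sequence of ordinary two-way cuts. Our count of linear programs includes those spent on discarded trials.

### 2.2. Bounding

Intervals and boxes are closed and nondegenerate unless stated otherwise. For an interval $I\subseteq C_j$, let $g_I$ be the affine function that agrees with $f_j$ at the endpoints of $I$. Define

$$
e_I=f_j-g_I,\qquad E(I)=\max_{\xi\in I}e_I(\xi).
$$

The function $e_I$ is concave on $C_j$, nonnegative on $I$, and nonpositive outside the interior of $I$. We call $E(I)$ the *error* of $I$. It cannot increase when $I$ shrinks. For a box $B=\prod_jB_j$, put $g_B(x)=\sum_jg_{B_j}(x_j)$.

**OPERATION 1. BOUNDING.**

> Compute $\beta(B)=\min_{x\in D}[h(x)+g_B(x)]$ and a minimizer $\omega(B)\in X$.

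This is Soland's relaxation, a linear program over all of $P$. Breaking ties lexicographically in $x$ ensures that $\omega(B)\in X$, at the cost of a factor of at most $n+1$ in ordinary linear programs. The value $\beta(B)$ is a lower bound for $F$ on $D\cap B$. The bound used in [12] minimizes the same function over $D\cap B$, and so is at least $\beta(B)$.

We say that $B$ *clears* a point $v$ if $g_B(v)\ge f(v)$. A box that clears its own solution $\omega(B)$ satisfies

$$
\beta(B)\ge F(\omega(B)). \tag{1}
$$

### 2.3. Grids

Suppose that $I=[a,b]$ has positive error. Then some interior point $p$ satisfies $E([a,p])=E([p,b])$. Indeed, the error depends continuously on the endpoints, and the difference of the two sides passes from $-E(I)$ to $E(I)$. Fix one such point for each $I$, and call the cut at $p$ the *balanced split* of $I$.

Put $\delta_t=2^{-t}\max_jE(C_j)$. We assume $\delta_0>0$, since otherwise SCP is a linear program.

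**OPERATION 2. GRID CONSTRUCTION.**

> Let $\Pi_{j,0}=\{C_j\}$. Obtain $\Pi_{j,t}$ from $\Pi_{j,t-1}$ by applying balanced splits to intervals of error greater than $\delta_t$ until none remains.

Lemma 2 shows that this process stops. The grids depend only on $f$ and $C$, and only the parts used in branching need to be constructed. A *level-$t$ cell* is a product of intervals from $\Pi_{1,t},\dots,\Pi_{n,t}$.

The cut points of $\Pi_{j,t}$, which are interior to $C_j$, are its *grid points*. Let $i_{j,t}(\xi)$ be the number of grid points not exceeding $\xi$. If the intervals of $\Pi_{j,t}$ are numbered from zero, then $\xi$ lies in interval number $i_{j,t}(\xi)$. The *index vector* of $x$ at level $t$ is $(i_{j,t}(x_j))_{j=1}^n$. Define

$$
d_t(x,x')=\sum_j|i_{j,t}(x_j)-i_{j,t}(x'_j)|,\qquad
d_t(v,B)=\min_{x\in\operatorname{int}B}d_t(v,x).
$$

The function $d_t$ satisfies the triangle inequality and is nondecreasing in $t$. The index vector is constant on the interior of a level-$t$ cell, and different cells have different index vectors. We write $\operatorname{diam}_t$ for diameter with respect to $d_t$.

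### 2.4. Branching

**OPERATION 3. BRANCHING on $(Q,t)$, given $K$.**

> **(B1)** Let $R=\{v\in K:d_t(v,Q)<3n\}$. If $R$ is empty, retire $Q$ and stop. Otherwise let $H_j$ be the smallest interval, possibly a point, that contains $v_j$ for all $v\in R$.
>
> **(B2)** Let $s>t$ be the first level at which one of the following holds:
>
> (a) $\operatorname{diam}_s(R)\ge6n$;
>
> (b) for every $j$ and every $I\in\Pi_{j,s}$, the function $f_j$ is affine on $H_j\cap I$.
>
> If (b) holds, call the operation *terminal* and put $W_j=H_j$. Otherwise let $W_j$ be the union of those intervals of $\Pi_{j,s}$ whose number is within $3n$ of $i_{j,s}(\xi)$ for some $\xi\in H_j$.
>
> **(B3)** Cut $Q$ at the endpoints of the windows $W_1,\dots,W_n$, and declare the resulting boxes *active*. There are at most $3^n$ of them. Call the $j$th side of a box *inner* if it lies in $W_j$, and *outer* otherwise.
>
> **(B4)** For $r=t+1,\dots,s$, perform the following round. Cut each active box at all level-$r$ grid points interior to its inner sides. Retire each resulting box $B$ that has $d_r(v,B)\ge3n$ for all $v\in R$. The others remain active.
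>
> **(B5)** If the operation is terminal, retire all active boxes. Otherwise return them as pending.

In both cases $H_j\subseteq W_j$, and the interior of an outer side is disjoint from $W_j$. Outer sides are never cut. This is why a jump across arbitrarily many levels produces few boxes.

## 3. Finiteness and the Number of Subproblems

Lemmas 1–3 show that a box clears all points that are far from it in grid distance. Lemmas 4 and 5 analyze one branching operation, and Lemma 6 counts the operations. Intervals are called *non-overlapping* if their interiors are disjoint.

**LEMMA 1.** *Let $I_1,\dots,I_k\subseteq C_j$ be non-overlapping intervals.*

*(i) If they lie in an interval $J$, then $\sum_iE(I_i)\le2E(J)$.*

*(ii) If $\xi\in C_j$ is not interior to an interval $I$, and they lie in the closed segment between $\xi$ and $I$, then $e_I(\xi)\le-\sum_iE(I_i)$.*

*Proof.* Errors are unchanged when an affine function is subtracted from $f_j$. The error of a function on an interval is at most its maximum minus its minimum there, and hence at most its total variation there.

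For (i), apply this to $e_J$, whose total variation on $J$ is $2E(J)$. For (ii), apply it to $e_I$. By concavity, $e_I$ is monotone on the segment in question. It vanishes at the end that meets $I$, so its total variation on the segment is $-e_I(\xi)$. □

**LEMMA 2.** *(i) Each interval of $\Pi_{j,t-1}$ is divided into at most six intervals of $\Pi_{j,t}$. Consequently,*

$$
d_t(x,x')\le6\,d_{t-1}(x,x')+5n. \tag{2}
$$

*(ii) Unless $\Pi_{j,t}=\{C_j\}$, its intervals can be grouped into consecutive pairs so that the union of each pair has error greater than $\delta_t$.*

*Proof.* The two children of a balanced split have equal errors. Thus, by the time a level is complete, either both have been split or neither has.

(i) Let $J\in\Pi_{j,t-1}$, so that $E(J)\le2\delta_t$. By Lemma 1(i), $J$ contains at most three non-overlapping intervals of error greater than $\delta_t$. After $J$ itself is split, perform the remaining splits in sibling pairs. Among the intervals that have been split, the inclusion-minimal ones are non-overlapping, and each sibling pair increases their number by one. So at most two sibling pairs are split, and there are at most five splits in all.

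If two numbers have level-$(t-1)$ indices that differ by $d$, the segment between them is covered by $d+1$ intervals of $\Pi_{j,t-1}$. Their level-$t$ indices therefore differ by at most $d+5(d+1)$. Summing over $j$ gives (2).

(ii) Pair each interval with its sibling, which also belongs to $\Pi_{j,t}$. Their parent was split at some level $r\le t$, so its error exceeds $\delta_r\ge\delta_t$. □

Part (ii) is the reason for balancing the splits. Repeated bisection near a kink can produce arbitrarily many adjacent intervals whose union has error zero.

**LEMMA 3** (locality). *Let $B\subseteq C$ be a box and let $v\in C$. Suppose that for each $j$, either $E(B_j)\le\delta_t$ or $v_j\notin\operatorname{int}B_j$. If $d_t(v,B)\ge3n$, then $B$ clears $v$.*

*Proof.* Write $d_t(v,B)=\sum_jk_j$, where $k_j$ is the least index difference between $v_j$ and an interior point of $B_j$. We claim that

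$$
e_{B_j}(v_j)\le\tfrac12(3-k_j)\,\delta_t. \tag{3}
$$

The hypothesis gives $e_{B_j}(v_j)\le\delta_t$, which settles the case $k_j=0$.

Let $k_j\ge1$. Then $v_j\notin\operatorname{int}B_j$, and the closed segment between $v_j$ and $B_j$ contains at least $k_j$ grid points. It therefore contains $k_j-1$ consecutive intervals of $\Pi_{j,t}$. These include at least $(k_j-3)/2$ complete pairs from Lemma 2(ii). Applying Lemma 1(ii) to the unions of these pairs proves (3).

Summing (3) gives $f(v)-g_B(v)\le\frac12(3n-d_t(v,B))\delta_t\le0$. □

Let $A(r)$ be the number of vectors $z\in Z^n$ with $\|z\|_1\le r$. For a positive integer $k$,

$$
A(kn)\le2^n\binom{kn+n}{n}\le(2e(k+1))^n. \tag{4}
$$

**LEMMA 4.** *If $R\neq\emptyset$, the level $s$ in (B2) exists, and*

$$
\operatorname{diam}_{s-1}(R)<6n,\qquad \operatorname{diam}_s(R)<41n. \tag{5}
$$

*Operation 3 produces at most $N=3^n+47n^2\,18^nA(44n)$ boxes.*

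*Proof.* Suppose that (a) fails at every level. Then the number of grid points interior to each $H_j$ is bounded, so it is constant from some level $s_0>t$ on. Each nondegenerate piece $H_j\cap I$ with $I\in\Pi_{j,s_0}$ then lies in a single interval of every later level. Its error is at most $\delta_r$ for all $r$, and so is zero. Hence (b) holds at level $s_0$, and $s$ exists.

Every point of $R$ is at level-$t$ distance less than $3n$ from the cell $Q$, so $\operatorname{diam}_t(R)<6n$. Together with the minimality of $s$, this gives the first inequality in (5). The second follows from (2).

Fix $v^0\in R$. A box that is active after round $r$ has an interior point $x$ with $d_r(v,x)<3n$ for some $v\in R$. By (5), $d_r(v^0,x)<44n$. Two active boxes descended from the same box of (B3) have been separated by a level-$r$ grid point, so their interior points have different level-$r$ index vectors. Thus at most $3^nA(44n)$ boxes are active after any round. The same bound holds before the first round.

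At the start of round $r$, each inner side of an active box lies in one interval of level $r-1$. By Lemma 2(i), the round cuts each active box into at most $6^n$ pieces. It makes a cut only if some window has an interior grid point that is new at level $r$.

By (5) and the definition of the windows, each $W_j$ has at most $41n+6n$ interior grid points of level $s$. Hence at most $47n^2$ rounds make any cut, and each adds at most $6^n3^nA(44n)$ boxes. □

**LEMMA 5.** *Every retired box clears every point of $K$. Every pending box $Q'$ is a level-$s$ cell and satisfies $d_s(v,Q')<44n$ for all $v\in R$.*

*Proof.* Let $B$ be retired. If $v\in K\setminus R$, then $d_t(v,B)\ge d_t(v,Q)\ge3n$. All sides of $B$ have error at most $\delta_t$, so Lemma 3 applies at level $t$.

Now let $v\in R$. Since $v_j\in W_j$, no outer side contains $v_j$ in its interior. If $B$ was retired in round $r$, its inner sides have error at most $\delta_r$, and Lemma 3 applies at level $r$. If $B$ was retired in (B5), condition (b) shows that its inner sides have error zero. Then $e_{B_j}(v_j)\le0$ for every $j$, and again $B$ clears $v$.

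Suppose that the operation is not terminal. By the choice of the windows, a box with an outer side has level-$s$ distance greater than $3n$ from every point of $R$. It is therefore retired by round $s$, so a pending box $Q'$ has only inner sides.

The endpoints of these sides are endpoints of level-$s$ intervals, and after round $s$ the sides have no interior grid points. Thus $Q'$ is a level-$s$ cell. It is at distance less than $3n$ from some point of $R$, and (5) gives the last assertion. □

Call an entry $(Q,t)$ *fertile* if its accepted subdivision contains a pending cell.

**LEMMA 6.** *A run of Algorithm 1 has at most $A(41n)A(44n)V$ fertile entries.*

*Proof.* Fix a linear order on $X$. A vertex is a *leader* at level $r$ if it is the first vertex having its level-$r$ index vector. The classes of vertices with equal index vectors are refined as $r$ grows, so a leader remains a leader. For a vertex $v$ that becomes a leader, let $b(v)$ be the first level at which it is one.

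Call a pair $\{v,w\}\subseteq X$ *critical* if, for some $s\ge1$, both are leaders at level $s$ and

$$
d_{s-1}(v,w)<6n\le d_s(v,w)<41n. \tag{6}
$$

Since $d_r$ is nondecreasing in $r$, the pair determines $s$.

We first count critical pairs. Name the two vertices so that $b(v)\le b(w)$. At level $b(w)\le s$ both are leaders, and their distance is less than $41n$. Distinct leaders of one level have distinct index vectors, so for each $w$ there are at most $A(41n)$ choices of $v$. Hence there are at most $A(41n)V$ critical pairs.

Now let $(Q,t)$ be fertile, and let $Q'$ be a pending cell of its accepted subdivision. The operation was not terminal, so (a) holds at level $s$. By (5), two points of $R$ satisfy (6). Replace them by the level-$s$ leaders of their classes. This changes neither $d_s$ nor $d_{s-1}$, so it yields a critical pair $\{v,w\}$. By Lemma 5, $d_s(w,Q')<44n$.

Given the critical pair, the level $s$ is known, and there are at most $A(44n)$ possible cells $Q'$. Finally, $(Q',s)$ determines its parent $(Q,t)$, because no entry is created twice. Indeed, two entries whose cells have overlapping interiors lie on one path of the tree, and levels increase strictly along a path. □

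**THEOREM 1.** *Let the $f_j$ be continuous and concave. Algorithm 1 terminates with a global minimizer of SCP. It solves $2^{O(n)}V$ linear programs, and its tree has $2^{O(n)}V$ nodes. The implied constants are absolute.*

*Proof.* Each discarded trial enlarges $K\subseteq X$, so at most $V$ trials are discarded. Put $Z=A(41n)A(44n)V$. By Lemmas 4 and 6, at most $1+NZ$ entries ever enter $\mathcal S$, and each has one accepted trial. The algorithm therefore terminates after at most

$$
N(V+1+NZ)
$$

bounding operations. This is $2^{O(n)}V$ by (4). Every leaf of the tree is a retired box that has been bounded, and a tree of two-way cuts has fewer than twice as many nodes as leaves.

At termination the fathomed boxes cover $C$. When a box $B$ was fathomed, $\omega(B)$ already belonged to the set $K$ used in branching. Lemma 5 and (1) give $\beta(B)\ge F(\omega(B))\ge U$. Hence $F\ge U$ throughout $D$, and the best vertex in $K$ is optimal. □

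**REMARK 1.** The proof works with $X$ replaced by the set of points actually returned in Step 3. The work is thus $2^{O(n)}$ times the number of distinct vertices encountered. Also, $P$ is used only for linear optimization. It may, for example, be the convex hull of a bounded mixed-integer linear set, in which case bounding is done by mixed-integer linear programming over that set.

The formulation in [12] allows jumps at the endpoints of $C_j$, as in fixed-charge problems. The same count covers these.

**COROLLARY 1.** *Let the $f_j$ be real-valued and concave, but not necessarily continuous. Then SCP can be solved with $2^{O(n)}V$ linear programs over faces of $P$.*

*Proof.* Let $\bar f_j\ge f_j$ be the continuous function on $C_j$ that agrees with $f_j$ on the interior. Form $3^n$ problems by choosing, for each $j$, to fix $x_j=l_j$, to fix $x_j=u_j$, or to leave $x_j$ free. Fixed variables keep their true costs, and free variables receive the costs $\bar f_j$.

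Each feasible problem has continuous costs. Its vertices belong to $X$, since the fixings define a face of the epigraph of $h$. Its objective is at least $F$, and every $x\in D$ has objective exactly $F(x)$ in one of the problems. Solve them all by Theorem 1 and take the best solution. □

## 4. Discussion of Related Algorithms

For quadratic $f_j$, a balanced split is a bisection and $E(I)$ is proportional to $|I|^2$. Operation 2 then refines the coordinates in the order of priority used by Kalantari and Rosen [7]. For general $f_j$, it is a relative of the univariate sandwich schemes analyzed by Rote [11]. The bound of Theorem 1 needs both the pairing in Lemma 2(ii) and the jumps of Operation 3. We now show that the two finite algorithms closest to ours do not satisfy this bound.

Soland's algorithm [13], as described in [12, Section 4], bounds a box by Operation 1. It selects a coordinate that maximizes $e_{B_j}(\omega_j(B))$ and cuts at $\omega_j(B)$.

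**PROPOSITION 1.** *For all $n,M\ge1$ there is an instance with continuous costs and $V=n(M+1)+1$ on which Soland's algorithm produces at least $M^n$ leaves.*

*Proof.* Put $\rho=1/(4M)$, $C=[0,1]^n$ and $f_j(\xi)=\min\{1,\xi/\rho^M\}$. Use one linear variable $y$, with $c=1$. Let $P$ be the convex hull of the following points $(x,y)$:

- $(\mathbf 1,0)$, where $\mathbf 1=(1,\dots,1)$;
- $(v^{j,i},2\rho i)$ for $1\le j\le n$ and $1\le i\le M$, where $v^{j,i}$ is $\mathbf 1$ with its $j$th entry replaced by $\rho^i$;
- $(z^j,2)$ for $1\le j\le n$, where $z^j$ is $\mathbf 1$ with its $j$th entry replaced by $0$.

Along each edge of $C$ at $\mathbf 1$, the listed heights are strictly convex, so all these points are vertices. We have $F^\star=F(\mathbf 1)=n$. Every box with $\beta(B)<n$ must therefore be split, whatever the selection rule.

Call a side *fresh* if it is $[0,1]$, *partial* if it is $[0,\rho^k]$ with $1\le k<M$, and *finished* if it is $[\rho^{k+1},\rho^k]$ with $0\le k<M$. The corresponding secants are $\xi$, $\xi/\rho^k$ and $1$.

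Consider a box whose sides are all fresh or finished, with at least one fresh. If side $j$ is fresh, then $h+g_B$ has the value $n-1+\rho^i+2\rho i$ at $v^{j,i}$. This is least at $i=1$, where it is below $n$. All other vertices have value at least $n$. The algorithm therefore cuts a fresh side at $\rho$.

Next, let side $j$ be $[0,\rho^k]$ with $1\le k<M$, and let the other sides be fresh or finished. The value at $v^{j,i}$ is now

$$
n-1+\rho^{i-k}+2\rho i .
$$

It is at least $n$ for $i\le k$. Among $i>k$ it is least at $i=k+1$, where it is at most $n-\frac12+\rho<n$. The value at $z^j$ is $n+1$. Every remaining vertex has $j$th coordinate $1$, and so has value at least $n-2+\rho^{-k}>n$. The algorithm therefore cuts side $j$ at $\rho^{k+1}$.

It follows that a fresh side, once selected, is divided into all $M$ finished intervals. The process then repeats with another fresh side in each of the resulting boxes. All $M^n$ products of finished intervals occur in the tree, and their interiors are disjoint. □

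Thus, for fixed $n$, the worst-case size of Soland's tree is $\Theta(V^n)$.

The algorithm of Shectman and Sahinidis bounds over $D\cap B$. It cuts either at the midpoint of a side or at the incumbent, and it can use the incumbent only when that gives a proper cut.

**PROPOSITION 2.** *For every $k\ge1$ there is a concave quadratic instance with $n=1$ and $V=4$ on which Algorithm 1 of [12], without domain reduction, splits at least $k$ boxes.*

*Proof.* Let $f(x)=-x^2$, $C=[0,1]$ and $\eta=2^{-k-1}$. Give the four points $0,\frac12,\frac12+\eta,1$ the $F$-values $1,0,\eta^2/2,1$, and interpolate $h=F-f$ linearly between them. The three slopes increase strictly, so $h$ is convex with four vertices.

The root relaxation has the unique solution $\frac12$, which is optimal and remains the incumbent. The first cut is at $\frac12$, and all later cuts are bisections. For $B=[\frac12,\frac12+w]$ with $w\ge2\eta$, the function $h+g_B$ takes the value

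$$
\eta^2/2-\eta(w-\eta)<0=F^\star
$$

at $\frac12+\eta\in B$. Hence the boxes with $w=2^{-1},\dots,2^{-k}$ are all split. □

## 5. Lower Bounds

### 5.1. Rectangular Trees

An *$\varepsilon$-certificate* is a finite family of boxes in $C$ that covers $D$ and satisfies

$$
h+g_B\ge F^\star-\varepsilon\quad\text{on } D\cap\operatorname{int}B
$$

for each member $B$. Degenerate boxes are allowed here, and for them the condition is vacuous. The leaves of a rectangular tree that terminates with tolerance $\varepsilon$ form such a family, whether the bounds are Soland's or those of [12].

**THEOREM 2.** *For all $n\ge1$ and $V\ge n+2$, there are a separable concave quadratic instance with $V$ vertices and a number $\varepsilon>0$ such that every $\varepsilon$-certificate has at least $2^{n-1}(V-n-1)$ members.*

*Proof.* Let $D$ be a full-dimensional simplex. Let $X$ consist of its $n+1$ vertices and a set $X^\circ$ of $V-n-1$ interior points with distinct first coordinates. Take

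$$
f(x)=-\|x\|_2^2,\qquad P=\operatorname{conv}\{(v,\|v\|_2^2):v\in X\},\qquad c=1.
$$

Then $F^\star=0$, and $F$ vanishes on $X$.

First consider a $0$-certificate. Its nondegenerate members cover a dense subset of $D$, and hence all of $D$. Suppose that such a member $B=\prod_j[a_j,b_j]$ contains $v\in X^\circ$. Then $v$ is a limit of points of $D\cap\operatorname{int}B$, so

$$
0\le h(v)+g_B(v)=-\sum_j(v_j-a_j)(b_j-v_j).
$$

Thus $v$ is a corner of $B$. Covering a neighborhood of $v$ takes at least $2^n$ such boxes, one for each orthant. A box has at most two points of $X^\circ$ as corners, since their first coordinates are distinct. This proves the bound for $\varepsilon=0$.

Suppose that there were $\varepsilon$-certificates with fewer members for arbitrarily small $\varepsilon>0$. Along a subsequence, their size is constant and all their endpoints converge. The limit boxes cover $D$. An interior point of a limit box is eventually interior to the approximating boxes, whose secants converge. The limit family is therefore a $0$-certificate with too few members, a contradiction. □

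**REMARK 2.** Ties among the vertices are not essential. Raise the height of all vertices but one by a sufficiently small amount. The new instance has a unique minimizer, and each of its $0$-certificates is an $\varepsilon$-certificate for the old instance.

The theorem also limits domain reduction. Suppose that a change of one variable bound discards only points that are infeasible or have $h+g_B\ge F^\star$. The closure of the discarded part is then a box that satisfies the certificate condition. So the lower bound applies to the number of leaves plus the number of such changes.

### 5.2. Algorithms Based on Linear Optimization

We now drop all restrictions on the form of the algorithm and restrict only its access to $P$. An *oracle algorithm* is deterministic, knows $f$, $c$ and $C$, and must find an optimal solution for every polytope $P$ with $x\in C$. It learns about $P$ by submitting nonzero linear functions. Each call returns the lexicographically first minimizer over $P$. Algorithm 1 is of this kind, with one call per bounding operation.

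The next lemma is the familiar adversary argument of geometric probing; compare [3].

**LEMMA 7.** *Let $\Psi$ be a maximum of finitely many affine functions, and let $Y\subset C$ be finite. Suppose that $m\ge2$ distinct functions in this maximum each agree with $\Psi$ at $n+1$ affinely independent points of $Y$. Then every oracle algorithm makes at least $m$ calls on the instance*

$$
f=-\Psi,\qquad c=1,\qquad P=\operatorname{conv}\{(v,\Psi(v)):v\in Y\}.
$$

*Proof.* We have $y\ge\Psi(x)$ on $P$, so the optimal value is zero. The polytope $P$ is full-dimensional. The $m$ affine functions define $m$ distinct facets of $P$, and the objective vanishes on each of them.

After fewer than $m$ calls, one of these facets has an inner normal of which no positive multiple was submitted. Let $z$ be a point in its relative interior. Every submitted function is strictly larger at $z$ than its minimum over $P$. This remains true for the point $z'$ obtained by decreasing the $y$-coordinate of $z$ slightly.

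All calls thus have the same answers for $P$ and for $\operatorname{conv}(P\cup\{z'\})$. The latter instance has a negative optimal value, so the algorithm's output is wrong for one of the two. □

**THEOREM 3.** *(i) For all $n,M\ge1$, there is an instance of SCP with at most $(2n+1)M$ vertices on which every oracle algorithm makes at least $2^nM$ calls.*

*(ii) Let $n$ be even and $M\ge3$. There is an instance with at most $nM/2+1$ vertices, in which $f$ is a sum of concave functions of $n/2$ disjoint pairs of variables, on which every oracle algorithm makes at least $M^{n/2}$ calls.*

*Proof.* (i) Let $C=[0,2M]^n$ and $\Psi(x)=\sum_j\psi(x_j)$, where $\psi$ is the piecewise linear interpolant of $\xi^2$ at the integers $0,\dots,2M$. The function $\Psi$ is affine on each unit grid cube, with different gradients on different cubes.

Let $Y$ consist of the centers $(2i-1)\mathbf 1$ for $1\le i\le M$, together with the $2n$ nearest lattice neighbors of each center. There are $2^nM$ unit cubes that have a center as a corner. Each contains that center and $n$ of its neighbors, and these points are affinely independent. Apply Lemma 7.

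(ii) Let $\gamma$ be the gauge function of a convex $M$-gon with the origin in its interior, and put

$$
\Psi(x)=\sum_{k=1}^{n/2}\gamma(x_{2k-1},x_{2k}).
$$

Let $Y$ consist of the origin and a copy of the vertices of the polygon in each of the $n/2$ coordinate planes. Let $C$ be any box containing $Y$.

Each choice of one polygon edge per plane gives a cone on which $\Psi$ is linear. These $M^{n/2}$ linear functions are distinct. Each cone contains the origin and $n$ linearly independent points of $Y$, so Lemma 7 applies. □

## 6. Conclusions

In the worst case, exact solution of a separable concave program costs $2^{\Theta(n)}$ subproblems per vertex. This holds both for rectangular trees with secant bounds and for oracle algorithms. Neither the numerical data nor the shape of the costs enters the upper bound, and the linear variables enter only through $V$. Soland's weaker relaxation suffices to attain this order, so the $V^n$ behavior of his algorithm is due to its branching rule. Full separability is essential: once variables are coupled in pairs, the exponent of $V$ in the oracle model grows with $n$.

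The results are structural, and we make no claim of practical speed. We have not optimized the base of the exponential. The proof gives about $10^{12}$, while the lower bounds give $2$. It remains open to determine the correct base, and to find a rule that is linear in $V$ without discarding trial subdivisions.

## References

1. P. B. Callahan and S. R. Kosaraju. A decomposition of multidimensional point sets with applications to $k$-nearest-neighbors and $n$-body potential fields. *Journal of the ACM*, 42(1):67–90, 1995.
2. K. L. Clarkson. Fast algorithms for the all nearest neighbors problem. In *Proceedings of the 24th IEEE Symposium on Foundations of Computer Science*, pp. 226–232, 1983.
3. D. Dobkin, H. Edelsbrunner, and C. K. Yap. Probing convex polytopes. In *Proceedings of the 18th ACM Symposium on Theory of Computing*, pp. 424–432, 1986.
4. I. Z. Emiris, V. Fisikopoulos, C. Konaxis, and L. Peñaranda. An oracle-based, output-sensitive algorithm for projections of resultant polytopes. *International Journal of Computational Geometry and Applications*, 23:397–423, 2013.
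5. J. E. Falk and R. M. Soland. An algorithm for separable nonconvex programming problems. *Management Science*, 15(9):550–569, 1969.
6. R. Horst and N. V. Thoai. Global minimization of separable concave functions under linear constraints with totally unimodular matrices. In C. A. Floudas and P. M. Pardalos (eds.), *State of the Art in Global Optimization*, Kluwer, 1996.
7. B. Kalantari and J. B. Rosen. An algorithm for global minimization of linearly constrained concave quadratic functions. *Mathematics of Operations Research*, 12(3):544–561, 1987.
8. M. Locatelli and N. V. Thoai. Finite exact branch-and-bound algorithms for concave minimization over polytopes. *Journal of Global Optimization*, 18:107–128, 2000.
9. T. L. Magnanti and D. Stratila. Separable concave optimization approximately equals piecewise-linear optimization. arXiv:1201.3148, 2012.
10. S. Onn and U. G. Rothblum. Convex combinatorial optimization. *Discrete and Computational Geometry*, 32:549–566, 2004.
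11. G. Rote. The convergence rate of the sandwich algorithm for approximating convex functions. *Computing*, 48:337–361, 1992.
12. J. P. Shectman and N. V. Sahinidis. A finite algorithm for global minimization of separable concave programs. *Journal of Global Optimization*, 12:1–36, 1998.
13. R. M. Soland. Optimal facility location with concave costs. *Operations Research*, 22:373–382, 1974.
14. S. A. Vavasis. Approximation algorithms for indefinite quadratic programming. *Mathematical Programming*, 57:279–311, 1992.
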